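\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[UKenglish]{babel}
\usepackage[left=1in,right=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Rp}{\mathbb R^+}
\newcommand{\Ez}{\mathbb E_{\mathbf z}}
\newcommand{\Vz}{\operatorname{Var}_{\mathbf z}}
\newcommand{\one}{\mathbf 1}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\sign}{sign}
\let\epsilon=\varepsilon
\let\phi=\varphi

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{On the limits of uncertainty damping in a kinetic model of social contacts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Restrictions on social contacts have to be designed without knowing the tail of the contact distribution. In a kinetic model where this tail depends on a random parameter, Franceschi, Medaglia and Zanella bounded the variance of the stationary mean by $O(\nu^2)$, for two selective controls with penalization $\nu$ and a two-valued parameter. In this work we determine how far such damping can go. We consider steady states of the contact dynamics without epidemic exchange, with mean close to a target $x_T>1$ and drift-to-noise ratio $\lambda>1$. If the parameter takes at least five values, then for every fixed selective function that is smooth and positive near the target, the variance of the mean has exact order $\nu^2$, $\nu^4$ or $\nu^6$. Tuning the selective function to $\nu$ gives an arbitrarily high power. This freedom does not extend to general observables. If the parameter takes at least three values, the worst variance among observables of H\"older class $C^s$, $0\le s\le2$, is at least of order $\nu^{2(1+s)/3}$ for every normalized selective function, tuned or not. One explicit control with a dead zone attains all these rates. Finally, under the same assumption, reducing the $L^1$ uncertainty of the distribution to $\eta$ requires energy of exact order $\eta^{-3}$, among all parameter-independent feedbacks that keep half of the population near the target.
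\end{abstract}

\tableofcontents

\section{Introduction}

Kinetic theory links the formation of social contacts to the course of an epidemic \cite{DPTZ}. It also gives a description of non-pharmaceutical interventions as controls acting on single agents \cite{DTZ,ZM}. Since the rules of contact formation are poorly known, one would like the outcome of an intervention to depend on them as little as possible. Controls of uncertain multi-agent systems have been studied from this point of view for flocking \cite{APZ}, vehicular traffic \cite{TZ} and tumour growth \cite{Mtum}.

For social contacts, the question was addressed by Franceschi, Medaglia and Zanella \cite{FMZ}. In their model a random parameter $\delta\in[-1,1]$ decides whether the contact distribution has slim or fat tails. A control independent of $\delta$ drives the agents towards a target $x_T$, with an intensity set by a selective function $S$ and a penalization $\nu$. In \cite[Section 3.2]{FMZ}, the variance of the stationary mean is bounded by a multiple of $\nu^2$ when $\delta\in\{-1,1\}$ and $S\equiv1$ or $S(x)=\sqrt x$. The case of a uniformly distributed $\delta$ is examined there numerically. Later work concerns the control of the tails for $\delta=-1$ \cite{ZM} and the numerical propagation of the uncertainty \cite{LMXZ}. Related questions are the simultaneous control of parametrized systems \cite{LZ} and the cost of steering one system to a prescribed distribution \cite{CR}. For the contact model, we know of no optimal damping rate and of no lower bound valid for a class of controls.

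In this paper we provide both. We work in the stationary single-compartment setting of \cite[Section 3.2]{FMZ}, under the parameter assumptions \eqref{eq:standing}, and for steady states whose mean is close to the target. We first consider the mean, for a fixed $S$ that is smooth and positive near $x_T$. The rate $\nu^2$ is exact for $S(x)=\sqrt x$, whereas the uniform control achieves $O(\nu^6)$ for every law of $\delta$. If $\delta$ takes at least five values, no such $S$ improves on $\nu^6$. On the other hand, a small $\nu$-dependent perturbation of the uniform control yields any prescribed power of $\nu$.

A limit valid for all controls must therefore involve more than the mean. Our main result concerns the largest variance among observables of class $C^s$, $0\le s\le2$. If $\delta$ takes at least three values, its infimum over all selective functions with $S^2(x)\le1+x$ has exact order
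\[
\nu^{2(1+s)/3}.
\]
A fixed $S$ as above only gives $\nu^s$, and hence no damping at all for $s=0$. The optimal exponent results from two competing effects. Where the control is active, the steady state feels the uncertain size of the diffusion coefficient. Where it is inactive, the steady state feels the uncertain slope of that coefficient. The best compromise leaves the agents free within a distance of order $\nu^{1/3}$ from the target. For the $L^1$ uncertainty of the distribution, we also show that feedbacks of arbitrary form cannot improve on this design by more than a constant factor at equal energy, as long as they keep a fixed fraction of the agents near the target.

We proceed as follows. Section \ref{sec:model} recalls the model and establishes two properties of its steady states. Section \ref{sec:mean} deals with the mean number of contacts. In Section \ref{sec:obs} we prove the lower bound for general observables and construct a control that attains it. Section \ref{sec:cost} is devoted to arbitrary feedbacks.

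\section{Controlled contact dynamics with uncertain tails}\label{sec:model}

In this section we fix the setting. Let $f$ be the density of the number of contacts $x\in\Rp$ in one compartment, and let $m$ be its mean. Without epidemic exchange, and with a Maxwellian kernel for the control, the Fokker--Planck model of \cite[Section 3.1]{FMZ} is
\begin{equation}\label{eq:FP}
\partial_tf=\frac1\tau\,\partial_x\Big[\frac\mu2\,x^{1-\alpha}\Phi_\delta\Big(\frac xm\Big)f+\frac{\sigma^2}2\,\partial_x(x^{2-\alpha}f)\Big]+\frac1\nu\,\partial_x\big[S^2(x)(x-x_T)f\big],
\end{equation}
where
\[
\alpha=\frac{1+\delta}2,\qquad \Phi_\delta(u)=\frac{u^\delta-1}{\delta},\qquad \Phi_0(u)=\log u.
\]
The parameter $\delta=\delta(\mathbf z)\in[-1,1]$ is random. We say that it takes at least $k$ values if the support of its law has at least $k$ points. Throughout the paper we assume
\begin{equation}\label{eq:standing}
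\lambda:=\mu/\sigma^2>1,\qquad x_T>1.
\end{equation}
The numerical test of damping in \cite{FMZ} has $\lambda=x_T=5$ and $\delta$ uniform on $[-1,1]$. We measure the penalization by
\[
\theta=\frac{\sigma^2\nu}{2\tau}.
\]
Since only $S^2/\nu$ enters \eqref{eq:FP}, the selective function has to be normalized. We denote by $\mathcal S$ the set of measurable functions $S\ge0$ with $S^2(x)\le1+x$. This set contains both choices made in \cite{FMZ}.

\subsection{Steady states}

A steady state is a probability density $f$ with finite mean $m$ and zero flux, that is,
\begin{equation}\label{eq:steady}
(x^{2-\alpha}f)'+\big[\lambda x^{1-\alpha}\Phi_\delta(x/m)+v(x)\big]f=0.
\end{equation}
Except in Proposition \ref{prop:three} and Section \ref{sec:cost}, the feedback $v$ is
\begin{equation}\label{eq:v}
v(x)=\theta^{-1}S^2(x)(x-x_T),\qquad S\in\mathcal S.
\end{equation}
We write $y=x-x_T$ and fix a window
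\[
N=[x_T-r,x_T+r],\qquad 0<r\le\min\{1,(x_T-1)/2\}.
\]
A measurable family $(f_\delta)$ of steady states with a common feedback is \emph{admissible} if its means $m_\delta$ lie in $N$. We set $\bar f=\Ez[f_\delta]$. Constants $c,C>0$ may depend on $\lambda$, $x_T$, $r$ and the law of $\delta$, but not on $\theta$ or on the value of $\delta$. They depend on $S$ only in statements about a given selective function. A quantity is \emph{negligible} if it is $O(\theta^k)$ for every $k$.

For a frozen value of $m$, the normalized solution of \eqref{eq:steady} is
\begin{equation}\label{eq:explicit}
f_{\delta,m}(x)=\frac1Z\,g_\delta\Big(\frac xm\Big)e^{-V_\delta(x)},\qquad V_\delta(x)=\int_{x_T}^xv(u)u^{\alpha-2}\,du,
\end{equation}
where
\[
g_\delta(e^t)=\exp\Big\{(\alpha-2)t-\lambda\int_0^t(t-t')e^{\delta t'}\,dt'\Big\}.
\]
By \eqref{eq:v}, $V_\delta$ is nondecreasing in $|y|$ on each side of $x_T$. If $\delta t\ge0$, the last integral is at least $t^2/2$. If $\delta t<0$, it is at least $|t|-1$, and $|\Phi_\delta(e^t)|\le|t|$. Since $\lambda>1$, it follows that
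\begin{equation}\label{eq:gint}
\sup_{|\delta|\le1}\int_{\Rp}(1+u)\big(1+|\Phi_\delta(u)|\big)g_\delta(u)\,du<\infty.
\end{equation}
Steady states correspond to fixed points of $M_\delta(m)=\int xf_{\delta,m}\,dx$.

\begin{proposition}\label{prop:exist}
Let $S=S_\theta\in\mathcal S$. Assume that, for each $\rho\in(0,r]$, we have $\min_\delta V_\delta(x_T\pm\rho)\ge\theta^{-1/2}$ for small $\theta$. Then, for each such $\rho$,
\begin{equation}\label{eq:tail}
\sup_{|\delta|\le1,\ m\in N}\int_{|y|>\rho}(1+x)\big(1+|\Phi_\delta(x/m)|\big)f_{\delta,m}\,dx\quad\text{is negligible.}
\end{equation}
For small $\theta$, the map $M_\delta$ sends $N$ into itself and $|M_\delta'|\le1/2$ on $N$. In particular, there is exactly one admissible family.
\end{proposition}

\begin{proof}
On $N$ we have $V_\delta\le Cy^2/\theta$, so that $Z\ge c\sqrt\theta$. By \eqref{eq:gint} and the monotonicity of $V_\delta$, the integral in \eqref{eq:tail} is at most $C\theta^{-1/2}\exp(-\theta^{-1/2})$. Hence, uniformly in $\delta$ and $m\in N$,
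\[
M_\delta(m)\to x_T,\qquad M_\delta'(m)=\frac\lambda m\operatorname{Cov}_{f_{\delta,m}}\big(x,\Phi_\delta(x/m)\big)\to0.
\]
The contraction principle gives a unique fixed point in $N$, which is continuous in $\delta$.
\end{proof}

\subsection{Comparison of three values of the parameter}

Suppose that $\delta$ takes at least three values. We fix disjoint closed intervals $J_1<J_2<J_3$ in $[-1,1]$, each of positive probability. Let $\delta_i\in J_i$, and let $f_i$ be corresponding steady states with a common feedback $v$, integrable on $N$. We assume that the $f_i$ are positive on $N$ and have means $m_i\in N$. By \eqref{eq:steady},
\begin{equation}\label{eq:logder}
(\log f_i)'=a_i-v\,x^{\alpha_i-2},\qquad a_i(x)=\frac{\alpha_i-2-\lambda\Phi_{\delta_i}(x/m_i)}{x},
\end{equation}
and $|a_i|\le C$ on $N$. The control can be eliminated from these three equations. To this end we set
\[
q_1=\log\frac{f_1}{f_2},\qquad q_3=\log\frac{f_3}{f_2},\qquad \kappa(x)=\frac{x^{\alpha_3}-x^{\alpha_2}}{x^{\alpha_2}-x^{\alpha_1}},\qquad G=\kappa q_1+q_3.
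\]

\begin{proposition}\label{prop:three}
If $r$ is small enough in terms of $\lambda$, $x_T$ and the $J_i$, there are $c_0,C>0$, independent of $v$ and of the $\delta_i$, such that
\begin{equation}\label{eq:G}
G'\le-c_0+C|q_1|\qquad\text{a.e. on }N.
\end{equation}
\end{proposition}

\begin{proof}
The functions $\kappa$ and $\kappa'$ are bounded on $N$, uniformly in $r$ and in the $\delta_i$. In $\kappa q_1'+q_3'$ the terms containing $v$ cancel. As $\Phi_{\delta_i}(x/m_i)=O(r)$, we obtain
\[
\kappa q_1'+q_3'=\kappa(a_1-a_2)+a_3-a_2=\frac{(\alpha_3-\alpha_2)-\kappa\,(\alpha_2-\alpha_1)}x+O(r).
\]
For $x>1$ the map $\alpha\mapsto x^\alpha$ is increasing and strictly convex, so the fraction is negative. By compactness it is at most $-2c_0$, with $c_0>0$ independent of $r$. It remains to take $r$ small and to add $\kappa'q_1$.
\end{proof}

Whenever $\delta$ takes at least three values, \emph{$r$ is from now on fixed as in Proposition \ref{prop:three}}.

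We shall often choose the $\delta_i$ as follows. Given a fixed finite number of nonnegative functions of $\delta$, Markov's inequality provides points $\delta_i\in J_i$ at which each function is at most $C$ times its expectation. We refer to this as choosing \emph{typical} values.

\section{Damping of the mean number of contacts}\label{sec:mean}

In this section we study $\Vz(m_\delta)$, the quantity estimated in \cite{FMZ}, for an arbitrary law of $\delta$.

\subsection{Fixed selective functions}

Let $S\in\mathcal S$ be independent of $\theta$, and smooth and positive near $x_T$. Proposition \ref{prop:exist} then applies. We write $x=x_T(1+\xi)$ and
\[
\frac{S^2(x)}{S^2(x_T)}=\omega(\xi)=1+\omega_1\xi+\dots+\omega_5\xi^5+O(\xi^6),\qquad T=\frac{\theta\,x_T^{-\alpha}}{S^2(x_T)}.
\]
We set $n=1$ if $\omega_1\ne0$, $n=3$ if $\omega_1=\omega_2=\omega_3=0$, and $n=2$ otherwise. We also define
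\[
P_1=\omega_1,\qquad P_2=(3-\delta)\omega_2+3\omega_3,\qquad P_3=\frac{\lambda}{24}\,\delta(1-\delta^2)+10(3-\delta)\omega_4+15\omega_5.
\]

\begin{theorem}[Exact damping rate of the mean]\label{thm:mean}
For $S$ as above, the admissible family satisfies
\begin{equation}\label{eq:meanexp}
m_\delta=x_T\big(1-P_n(\delta)T^n\big)+O(\theta^{n+1/2})
\end{equation}
as $\theta\to0$, uniformly in $\delta\in[-1,1]$. Consequently,
\[
\Vz(m_\delta)=K\theta^{2n}+O(\theta^{2n+1/2}),\qquad K=\frac{x_T^2}{S^{4n}(x_T)}\Vz\big(x_T^{-n\alpha}P_n(\delta)\big).
\]
We have $K>0$ if $\delta$ takes at least five values, and also if $n=1$ and $\delta$ takes at least two values.
\end{theorem}

\begin{proof}
Let $\chi$ be a smooth cut-off, equal to $1$ near $x_T$ and supported in a small fixed neighbourhood of $x_T$. Write $\av{h}=\int\chi hf_\delta\,dx$ and $\bar\xi=m_\delta/x_T-1$. By \eqref{eq:tail}, $\av1=1$ and $\av\xi=\bar\xi$ up to negligible terms, which we omit from now on. We have
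\[
V_\delta=\frac1T\int_0^\xi\omega(u)u(1+u)^{\alpha-2}\,du=\frac1T\Big[\frac{\xi^2}2+(\omega_1+\alpha-2)\frac{\xi^3}3+O(\xi^4)\Big].
\]
The logarithmic derivative of $g_\delta(x/m_\delta)$ with respect to $\xi$ at $\xi=0$ is $a=\alpha-2+O(|\bar\xi|)$. Hence, on the support of $\chi$ and in the variable $t=\xi/\sqrt T$, the density is proportional to
\begin{equation}\label{eq:laplace}
e^{-t^2/2}\Big[1+\sqrt T\Big(at-(\omega_1+\alpha-2)\frac{t^3}3\Big)\Big]+O\big(T(1+t^6)e^{-t^2/4}\big).
\end{equation}
It follows that $\av{|\xi|^k}=O(T^{k/2})$ for $k\ge0$, and
\begin{align*}
\av{\xi^{2j}}&=(2j-1)!!\,T^j+O(T^{j+1}),\\
\av{\xi^{2j+1}}&=(2j+1)!!\Big[a-\frac{2j+3}3(\omega_1+\alpha-2)\Big]T^{j+1}+O(T^{j+3/2}).
\end{align*}
The second formula with $j=0$ gives first $\bar\xi=O(T)$, and then $\bar\xi=-\omega_1T+O(T^{3/2})$. This proves \eqref{eq:meanexp} for $n=1$.

Let now $\omega_1=0$. Then $\bar\xi=O(T^{3/2})$ and
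\[
\av{\xi^3}=(3-\delta)T^2+O(T^{5/2}),\qquad \av{\xi^5}=10(3-\delta)T^3+O(T^{7/2}).
\]
Testing \eqref{eq:steady} with $\chi$ gives
\begin{equation}\label{eq:balance}
\av{\xi\,\omega(\xi)}=-\lambda T(1+\bar\xi)^{1-\alpha}\av{B(u)},\qquad u=\frac{x}{m_\delta}-1=\frac{\xi-\bar\xi}{1+\bar\xi},
\end{equation}
where $B(u)=(1+u)^{1-\alpha}\Phi_\delta(1+u)$. By the binomial formula, and by continuity at $\delta=0$,
\[
B(u)=\frac{(1+u)^\alpha-(1+u)^{1-\alpha}}\delta=u-\frac{1-\delta^2}{24}(u^3-u^4)+O(|u|^5),
\]
uniformly in $\delta$. There is no quadratic term, and $\av u=0$. Moreover, $\av{u^3}=(3-\delta)T^2+O(T^{5/2})$ and $\av{u^4}=3T^2+O(T^{5/2})$. Thus \eqref{eq:balance} becomes
\[
\bar\xi+\sum_{j=2}^5\omega_j\av{\xi^{j+1}}=-\frac\lambda{24}\,\delta(1-\delta^2)T^3+O(T^{7/2}).
\]
Inserting the moments, we obtain \eqref{eq:meanexp} for $n=2$ and $n=3$.

Finally, $P_n$ is a nonzero polynomial of degree at most three. Since $x_T\ne1$, the derivative of $x_T^{-n\alpha}P_n(\delta)$ is an exponential times a nonzero polynomial of the same degree. By Rolle's theorem, $x_T^{-n\alpha}P_n(\delta)$ takes each value at most four times, and at most once if $n=1$.
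\end{proof}

\begin{remark}
For the two controls of \cite{FMZ} we find
\begin{align*}
\Vz(m_\delta)&=\Vz(x_T^{-\alpha})\,\theta^2+o(\theta^2)&&\text{if }S(x)=\sqrt x,\\
\Vz(m_\delta)&=\Big(\frac{\lambda x_T}{24}\Big)^2\Vz\big(\delta(1-\delta^2)x_T^{-3\alpha}\big)\,\theta^6+o(\theta^6)&&\text{if }S\equiv1.
\end{align*}
The obstruction at order six is the cubic term of $P_3$, which does not involve $S$. It vanishes for $\delta=\pm1$, where contact formation conserves the mean. In that case, integrating \eqref{eq:steady} with $S\equiv1$ gives $m_\delta=x_T$ exactly.
\end{remark}

\subsection{Selective functions tuned to the penalization}

The barrier $\theta^6$ relies on $S$ being fixed, as the following construction shows.

\begin{proposition}\label{prop:tuned}
For every integer $k\ge1$ and all small $\theta$ there are $S_\theta\in\mathcal S$, converging uniformly to $1$ as $\theta\to0$, whose admissible families satisfy $\sup_{|\delta|\le1}|m_\delta-x_T|=O(\theta^k)$.
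\end{proposition}

\begin{proof}
With polynomials $Q_j$ to be chosen, set
\[
S_\theta^2(x)=1+\one_{\{|\xi|\le\theta^{1/4}\}}\sum_{j=1}^{2k}\sign(\xi)|\xi|^jQ_j\big(\log(\xi^2/\theta)\big).
\]
On $|\xi|\le\theta^{1/4}$ we have $|\log\theta|\le4|\log|\xi||$, so each term of the sum tends to zero uniformly. Hence $S_\theta\in\mathcal S$ for small $\theta$, and Proposition \ref{prop:exist} applies. It gives $|m_\delta-x_T|\le2|M_\delta(x_T)-x_T|$.

Put $\epsilon^2=\theta x_T^{-\alpha}$ and $\xi=\epsilon t$. For $|\xi|\le\theta^{1/4}$,
\begin{equation}\label{eq:Vtuned}
V_\delta=\int_0^tu(1+\epsilon u)^{\alpha-2}\Big[1+\sum_{j=1}^{2k}\epsilon^j\sign(u)|u|^jQ_j(\log u^2-\alpha\log x_T)\Big]du.
\end{equation}
By \eqref{eq:explicit} and $Z\ge c\epsilon$, we have $|M_\delta(x_T)-x_T|\le C\epsilon|I|$, where $I=\int t\,g_\delta(1+\epsilon t)e^{-V_\delta}\,dt$. The region $|\xi|>\theta^{1/4}$ gives a negligible contribution to $I$, because $V_\delta\ge c\theta^{-1/2}$ there.

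In the remaining region we expand the integrand in $\epsilon$, for fixed $t$ and $\alpha$. If $\epsilon$ is replaced by any $\epsilon'\in[0,\epsilon]$, the right-hand side of \eqref{eq:Vtuned} is still at least $t^2/4$. The derivatives of the integrand with respect to $\epsilon'$, up to order $2k+1$, are therefore bounded by $C(1+|t|)^Ce^{-t^2/4}$. The term of order zero is odd in $t$, so Taylor's formula yields
\[
I=\sum_{j=1}^{2k}R_j(\alpha)\epsilon^j+O(\epsilon^{2k+1}),
\]
with polynomials $R_j$. After one integration by parts,
\[
R_j(\alpha)=\widetilde R_j(\alpha)-\int_\R|t|^{j+1}Q_j(\log t^2-\alpha\log x_T)\,e^{-t^2/2}\,dt,
\]
where the polynomial $\widetilde R_j$ involves only $Q_1,\dots,Q_{j-1}$. As $\log x_T\neq0$, the integral is a polynomial in $\alpha$ of the same degree as $Q_j$. It thus defines a linear bijection of the space of polynomials, and we can choose $Q_1,\dots,Q_{2k}$ in turn so that all the $R_j$ vanish.
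\end{proof}

\section{Damping of general observables}\label{sec:obs}

We now consider all observables of a given regularity, such as the fraction of agents above a threshold or a saturating function of the number of contacts. We define the classes $\mathcal F_s$ as follows:
\begin{itemize}
\item $\mathcal F_0$ is the set of measurable $\phi$ with $|\phi|\le1$;
\item for $0<s\le1$, we require in addition that $\phi$ be $s$-H\"older with constant $1$;
\item for $1<s\le2$, we require that $|\phi|,|\phi'|\le1$ and that $\phi'$ be $(s-1)$-H\"older with constant $1$.
\end{itemize}
The uncertainty left by the control is measured by
\[
\mathcal V_s=\sup_{\phi\in\mathcal F_s}\Vz\Big(\int_{\Rp}\phi f_\delta\,dx\Big).
\]

\subsection{A lower bound for all selective functions}

In this subsection $\delta$ takes at least three values, $S\in\mathcal S$ is arbitrary, and $(f_\delta)$ is any admissible family. No constant depends on $S$. We fix $s\in[0,2]$ and write $U=\sqrt{\mathcal V_s}$. If $\psi\in C_c^\infty(\R)$ and $0<L\le1$, a fixed multiple of $L^s\psi(y/L)$ belongs to $\mathcal F_s$. Hence
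\begin{equation}\label{eq:scale}
\Ez\Big[\Big(\int\psi(y/L)(f_\delta-\bar f)\,dx\Big)^2\Big]\le C_\psi\,U^2L^{-2s}.
\end{equation}
We first show that a small uncertainty forces the population to concentrate.

\begin{proposition}\label{prop:narrow}
There are $\ell_0\in(0,r]$ and $C>0$ such that
\[
\int_{|y|>L}\bar f\,dx\le CUL^{-1-s},\qquad 0<L\le\ell_0.
\]
\end{proposition}

\begin{proof}
We claim that, if $\ell_0$ is small,
\begin{equation}\label{eq:pointwise}
\bar f(x_T\pm5\ell)\le CU\ell^{-2-s},\qquad 0<5\ell\le\ell_0.
\end{equation}
We treat the plus sign, the other case being the same with reflected intervals. Set $\eta=U\ell^{-1-s}/\bar f(x_T+5\ell)$. We must show that $\eta\ge c\ell$, so we may assume $\eta\le\ell$.

For $j=1,\dots,5$, let $I_j=x_T+[(j-1)\ell,j\ell]$, and let $\phi_j\ge0$ be a fixed smooth bump of height one, rescaled to be supported in $I_j$. By \eqref{eq:scale}, typical values $\delta_i\in J_i$ satisfy
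\[
\Big|\int\phi_j(f_i-\bar f)\,dx\Big|\le CU\ell^{-s}\qquad\text{for all }i,j.
\]
By \eqref{eq:explicit} and the monotonicity of $V_\delta$, we have $\bar f\ge c\bar f(x_T+5\ell)$ on each $I_j$. Hence $\int\phi_j\bar f\,dx\ge c\ell\bar f(x_T+5\ell)$. Denoting by $\av{\cdot}_j$ the average with weight $\phi_jf_2$, we get, for small $\ell_0$,
\begin{equation}\label{eq:ratio}
\av{e^{q_i}}_j=\frac{\int\phi_jf_i\,dx}{\int\phi_jf_2\,dx}=1+O(\eta),\qquad i=1,3.
\end{equation}
In particular, each $q_i$ is $O(\eta)$ at some point of $I_1$ and at some point of $I_5$. Since $v\ge0$ on the $I_j$, \eqref{eq:logder} shows that $q_i$ is there the sum of a monotone function and a $C$-Lipschitz function. Therefore
\[
|q_1|+|q_3|\le C\ell\qquad\text{on }I_2\cup I_3\cup I_4.
\]
Now \eqref{eq:ratio} gives $\av{q_i}_j=O(\eta+\ell^2)$ for $j=2,4$. As $\kappa$ varies by $O(\ell)$ on these intervals, also $\av G_j=O(\eta+\ell^2)$ for $j=2,4$. On the other hand, \eqref{eq:G} gives $G'\le-c_0/2$ on $I_2\cup I_3\cup I_4$. Hence
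\[
c_0\ell/2\le|\av G_2-\av G_4|\le C(\eta+\ell^2),
\]
which proves \eqref{eq:pointwise} for small $\ell_0$.

Integrating \eqref{eq:pointwise} bounds the mass in $L<|y|\le\ell_0$ by $CUL^{-1-s}$. By \eqref{eq:explicit}, \eqref{eq:gint} and the monotonicity of $V_\delta$, the mass in $|y|>\ell_0$ is at most $C[\bar f(x_T-\ell_0)+\bar f(x_T+\ell_0)]\le CU$.
\end{proof}

Next we show that a control of limited strength cannot produce such a concentration without revealing the size of the diffusion coefficient.

\begin{proposition}\label{prop:wall}
There are $\epsilon_0,L_0,C>0$ such that, if $0<L\le L_0$ and $U\le\epsilon_0L^{1+s}$, then $\theta\le CL^3$.
\end{proposition}

\begin{proof}
We take $\epsilon_0\le1$ and $L_0\le\ell_0/2$. Let $\chi=\chi_0(y/L)$, where $\chi_0$ is smooth, even, nonincreasing on $\Rp$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. By Proposition \ref{prop:narrow} and \eqref{eq:scale}, typical values $\delta_1\in J_1$ and $\delta_2\in J_2$ satisfy
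\begin{equation}\label{eq:typ}
\int_{|y|>L}f_i\,dx\le C\epsilon_0\quad(i=1,2),\qquad\Big|\int\chi y^j(f_1-f_2)\,dx\Big|\le CL^{j+1}\quad(j=0,1,2).
\end{equation}
We estimate $A=\int\chi y^2(f_1-f_2)_+\,dx$ from below and from above.

Write $V_i=V_{\delta_i}$. Multiplying $f_i'=(a_i-V_i')f_i$ by $\chi y$ and integrating, we find
\[
\int\chi yV_i'f_i\,dx=\int\big[(\chi y)'+\chi ya_i\big]f_i\,dx=1+O(\epsilon_0+L).
\]
On $N$ we have $yV_2'=x^{\alpha_2-\alpha_1}yV_1'\ge(1+c_1)yV_1'\ge0$ for a constant $c_1>0$. For small $\epsilon_0$ and $L_0$, it follows that
\[
\int\chi yV_1'(f_1-f_2)\,dx\ge1-\frac1{1+c_1}-C(\epsilon_0+L)\ge c.
\]
Since $S\in\mathcal S$, we have $0\le yV_1'\le Cy^2/\theta$ on $N$. Hence $A\ge c\theta$.

For the upper bound we work on $|y|\le2L$. There $f_i=(1+O(L))F_i$, with $F_i=f_i(x_T)e^{-V_i}$. Thus $h=F_1-F_2$ satisfies
\begin{equation}\label{eq:h}
\int_{|y|\le2L}|f_1-f_2-h|\,dx\le CL,\qquad\Big|\int\chi y^jh\,dx\Big|\le CL^{j+1}\quad(j=0,1,2).
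\end{equation}
On each side of $y=0$, the function $F_2$ is nonincreasing in $|y|$ and the ratio $F_1/F_2$ is nondecreasing in $|y|$. So the negative part $h_-=F_2(1-F_1/F_2)_+$ is nonincreasing in $|y|$ on each side. In particular, there are $-2L\le y_-\le0\le y_+\le2L$ such that $h\le0$ on $(y_-,y_+)$ and $h\ge0$ outside $[y_-,y_+]$.

Every nonincreasing $w\ge0$ on $[0,b]$ satisfies
\[
\int_0^by^2w\,dy\le2\int_0^by(b-y)w\,dy.
\]
Indeed, it suffices to take $w=\one_{[0,t]}$ with $t\le b$, for which the right-hand side exceeds the left-hand side by $t^2(b-t)$. We apply this inequality to $\chi h_-$ on $[0,y_+]$ and, after reflection, on $[y_-,0]$. Since $(y-y_-)(y-y_+)h\ge0$ on all of $|y|\le2L$, we obtain from \eqref{eq:h}
\[
\int\chi y^2h_-\,dx\le2\int\chi\,(y-y_-)(y-y_+)\,h\,dx\le CL^3.
\]
Using \eqref{eq:h} again gives $\int\chi y^2h_+\,dx\le CL^3$, and then $A\le CL^3$.
\end{proof}

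\begin{theorem}[Limit of uncertainty damping]\label{thm:lower}
Assume that $\delta$ takes at least three values, and let $0\le s\le2$. There is $c>0$ such that, for every $\theta\in(0,1]$, every $S\in\mathcal S$ and every admissible family,
\[
\mathcal V_s\ge c\,\theta^{2(1+s)/3}.
\]
\end{theorem}

\begin{proof}
Let $L_0$ and $C$ be as in Proposition \ref{prop:wall}, and take $L=c_2\theta^{1/3}$ with $0<c_2\le L_0$ and $Cc_2^3<1$. The conclusion of the proposition then fails, so that $U>\epsilon_0L^{1+s}$.
\end{proof}

\subsection{A selective function with the optimal rate}

The proof above suggests leaving the agents free on an interval of half-length $\ell=\theta^{1/3}$, and confining them by two walls of thickness $\ell^2$. This is enough for $s\le1$. For $s>1$ we must also compensate the uncertain slope of the density, which moves the mean by an amount of order $\ell^2$, affine in $\alpha$. We do so by giving the right wall an exponential foot. Indeed, multiplying an exponential potential by $x_T^\alpha$ translates it by an amount linear in $\alpha$.

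For $u\ge0$ we set
\[
Y_-(u)=\ell+b_0u,\qquad Y_+(u)=\ell+b_0u+b_1\log(u+\ell^2),\qquad b_0=4x_T\ell^2,\qquad b_1=\frac{2\ell^2}{3x_T\log x_T}.
\]
Both functions are increasing, and $Y_+(0)\ge\ell/2$ for small $\ell$. Define $W$ by $W=0$ for $-Y_-(0)\le y\le Y_+(0)$ and by $W(x_T\pm Y_\pm(u))=u$. The control is
\begin{equation}\label{eq:opt}
S_\theta^2(x)=\frac{\theta x^2W'(x)}{x-x_T},\qquad\text{that is,}\qquad v(x)=x^2W'(x),
\end{equation}
with $S_\theta=0$ on the dead zone $\{W=0\}$.

\begin{theorem}[Attainment of the optimal rate]\label{thm:upper}
For small $\theta$, the function \eqref{eq:opt} satisfies $S_\theta(x)\le\sqrt x$ and has a unique admissible family. For all $\delta,\delta'\in[-1,1]$, all $s\in[0,2]$ and all $\phi\in\mathcal F_s$,
\[
\Big|\int\phi\,(f_\delta-f_{\delta'})\,dx\Big|\le C\theta^{(1+s)/3},\qquad|m_\delta-x_T|\le C\theta^{2/3},\qquad\int v^2f_\delta\,dx\le\frac C\theta.
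\]
In particular, $\mathcal V_s\le C\theta^{2(1+s)/3}$ for every law of $\delta$.
\end{theorem}

\begin{proof}
We have $|W'|\le1/b_0$, and $W'=0$ for $|y|<\ell/2$. Hence $S_\theta^2\le\ell x^2/(4x_T|y|)$ for $|y|\ge\ell/2$. This is at most $x$, as one checks separately for $x\le2x_T$ and $x\ge2x_T$. Moreover, $V_\delta'=x^\alpha W'$, so that $V_\delta\ge W$ for $x\ge1$. For fixed $\rho$ and small $\ell$ we have $W(x_T\pm\rho)\ge c\rho\,\theta^{-2/3}$. Thus Proposition \ref{prop:exist} applies, and we may disregard the complement of $N$ when integrating functions of at most linear growth.

Let $\beta=x_T^\alpha\ge1$. At a point $x_T\pm Y_\pm(u)$ of $N$,
\[
V_\delta=\int_0^u\big(x_T\pm Y_\pm(u')\big)^\alpha du'=\beta u+O\big(\ell u(1+u)\big),
\]
so that $|e^{-V_\delta}-e^{-\beta u}|\le C\ell u(1+u)e^{-u}$. Since $Y_\pm(u)\le C\ell(1+u)$ and $Y_\pm'(u)\le C\ell^2(1+1/u)$, a change of variables gives
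\begin{equation}\label{eq:freeze}
\int_N|y|^k\big|e^{-V_\delta}-e^{-\beta W}\big|\,dx=O(\ell^{k+3}),\qquad 0\le k\le3.
\end{equation}
The function $e^{-\beta W}$ is a mixture of indicator functions:
\[
e^{-\beta W}=\int_0^\infty\one_{\{-Y_-(u)<y<Y_+(u)\}}\,\beta e^{-\beta u}\,du,\qquad|Y_\pm(u)-\ell|\le C\ell^2\big(1+u+|\log u|\big).
\]
Its moments over the complement of $N$ are negligible. We deduce that $\int_N|y|^ke^{-\beta W}dx=O(\ell^{k+1})$, that
\begin{equation}\label{eq:box}
\int_N\Big(1+\frac{y^2}{\ell^2}\Big)\big|e^{-\beta W}-\one_{\{|y|<\ell\}}\big|\,dx=O(\ell^2),
\end{equation}
and that, with $\gamma=-\int_0^\infty e^{-u}\log u\,du$,
\begin{equation}\label{eq:shift}
\int_Nye^{-\beta W}dx=\ell b_1\int_0^\infty\log(u+\ell^2)\,\beta e^{-\beta u}\,du+O(\ell^4)=-\ell b_1(\gamma+\log\beta)+O(\ell^4).
\end{equation}

On $N$, the density $f_\delta$ is proportional to $(1+ay+O(y^2))e^{-V_\delta}$, where $a=(\alpha-2)/x_T+O(|m_\delta-x_T|)$. By \eqref{eq:freeze} and \eqref{eq:box}, the normalizing integral is $2\ell+O(\ell^2)$, and
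\begin{equation}\label{eq:close}
\int_N\Big(1+\frac{y^2}{\ell^2}\Big)\Big|f_\delta-\frac1{2\ell}\one_{\{|y|<\ell\}}\Big|\,dx\le C\ell.
\end{equation}
Using also \eqref{eq:shift}, we get
\[
m_\delta-x_T=-\frac{b_1}2(\gamma+\alpha\log x_T)+\frac{a\ell^2}3+O(\ell^3).
\]
This is $O(\ell^2)$, so that $a=(\alpha-2)/x_T+O(\ell^2)$. By the choice of $b_1$, the two terms proportional to $\alpha$ cancel. Therefore
\begin{equation}\label{eq:means}
|m_\delta-m_{\delta'}|\le C\ell^3.
\end{equation}

Given $\phi\in\mathcal F_s$, we subtract its Taylor polynomial at $x_T$, of degree zero if $s\le1$ and of degree one if $s>1$. The remainder has at most linear growth, and it is bounded by $2|y|^s\le2\ell^s(1+y^2/\ell^2)$. From \eqref{eq:close} and \eqref{eq:means} we obtain
\[
\Big|\int\phi\,(f_\delta-f_{\delta'})\,dx\Big|\le C\ell^{1+s}+C\ell^3\le C\ell^{1+s}.
\]

It remains to bound the energy. For $x<1$ we have $|v|\le1/b_0$ and the mass is negligible. For $x\ge1$ we have $f_\delta\le C\ell^{-1}e^{-W}$, whence
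\[
\int_1^\infty v^2f_\delta\,dx\le\frac C\ell\sum_\pm\int_0^\infty\frac{(1+u)^4e^{-u}}{Y_\pm'(u)}\,du\le\frac C{\ell b_0}\le\frac C\theta.\qedhere
\]
\end{proof}

For every $s<2$, this rate is strictly better than that of the controls of \cite{FMZ}.

\begin{proposition}\label{prop:fixed}
Let $S$ be as in Theorem \ref{thm:mean}, and let $\delta$ take at least two values. Then $c\,\theta^s\le\mathcal V_s\le C\theta^s$ for $0\le s\le2$ and small $\theta$.
\end{proposition}

\begin{proof}
By \eqref{eq:laplace} and \eqref{eq:tail}, we have $\int_N|y|^sf_\delta\,dx=O(\theta^{s/2})$ and $m_\delta-x_T=O(\theta)$. Subtracting the Taylor polynomial as above gives the upper bound. For the lower bound, a fixed multiple of $\theta^{s/2}\cos(y/\sqrt\theta)$ belongs to $\mathcal F_s$. By \eqref{eq:laplace},
\[
\int\cos\big(y/\sqrt\theta\big)f_\delta\,dx\to\exp\Big\{-\frac{x_T^{2-\alpha}}{2S^2(x_T)}\Big\}
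\]
uniformly in $\delta$, and the limit is strictly increasing in $\delta$.
\end{proof}

\section{The cost of damping by an arbitrary feedback}\label{sec:cost}

The form \eqref{eq:v} comes from an instantaneous optimization, and the proof of Theorem \ref{thm:lower} uses both the sign and the pointwise size of $v$. In this section we drop these restrictions. Let $v$ be any measurable function of $x$, independent of $\delta$ and integrable on $N$. Equation \eqref{eq:steady} is understood in the sense of distributions, with $vf$ locally integrable. A steady state is then absolutely continuous on $N$, and either positive or identically zero there. For an admissible family, we define the energy of the control and the $L^1$ uncertainty by
\[
\mathcal E=\Ez\int_{\Rp}v^2f_\delta\,dx,\qquad\mathcal D=\Ez\|f_\delta-\bar f\|_{L^1(\Rp)}.
\]
In the proof below, monotonicity is replaced by a Cauchy--Schwarz estimate on transition layers, in the spirit of Modica and Mortola \cite{MM}.

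\begin{theorem}[Cost of uncertainty damping]\label{thm:cost}
Assume that $\delta$ takes at least three values, and let $p\in(0,1)$. There is $c_p>0$ such that, for every $v$ as above and every admissible family with $\int_{|y|\le r/2}\bar f\,dx\ge p$,
\[
\mathcal D\ge c_p\,(1+\mathcal E)^{-1/3}.
\]
Among such feedbacks and families, the infimum of $\mathcal E$ subject to $\mathcal D\le\eta$ lies between two positive multiples of $\eta^{-3}$, for all small $\eta$.
\end{theorem}

\begin{proof}
Here constants may depend on $p$. We may assume that $\mathcal E<\infty$ and that $\mathcal D<d_0$, for a small constant $d_0$ to be fixed. Let $\mathcal D<d<d_0$. Typical values $\delta_i\in J_i$ satisfy
\[
\|f_i-\bar f\|_{L^1}\le Cd,\qquad\int v^2f_2\,dx\le C(1+\mathcal E).
\]
For small $d_0$, each $f_i$ has mass at least $p/2$ in $|y|\le r/2$, and is therefore positive on $N$. Since $|e^q-1|\ge t/2$ whenever $|q|\ge t$ and $0<t\le1$, we have
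\begin{equation}\label{eq:level}
\int_{N\cap\{|q_i|\ge t\}}f_2\,dx\le\frac{Cd}t,\qquad0<t\le1,\quad i=1,3.
\end{equation}
By \eqref{eq:G}, there is a constant $t_0\in(0,1]$ such that $G'\le-c_0/2$ a.e.\ where $|q_1|\le t_0$. Set
\[
H=f_2\,e^{kq_1},\qquad k(x)=\frac{x^{\alpha_2}}{x^{\alpha_2}-x^{\alpha_1}}.
\]
The control cancels once more: by \eqref{eq:logder}, $(\log H)'=a_2+k(a_1-a_2)+k'q_1$. Hence $cf_2\le H\le Cf_2$ and $|H'|\le Cf_2$ where $|q_1|\le t_0$.

Let $\chi$ and $\psi$ be fixed smooth cut-offs with values in $[0,1]$. We take $\chi$ supported in the interior of $N$ and equal to $1$ for $|y|\le r/2$, and $\psi$ supported in $(-t_0,t_0)$ and equal to $1$ on $[-t_0/2,t_0/2]$. The weight $w=\chi\,\psi(q_1)H$ is absolutely continuous. As $|q_1'|\le C(1+|v|)$, the Cauchy--Schwarz inequality and \eqref{eq:level} give
\begin{equation}\label{eq:bv}
\int_N|w'|\,dx\le C+C\int_{N\cap\{|q_1|\ge t_0/2\}}|v|f_2\,dx\le C+C\sqrt{(1+\mathcal E)\,d}.
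\end{equation}

Let $t=K_0d$, where $K_0$ is a large constant and $d_0\le t_0/K_0$, and let $G_t=\max\{-t,\min\{G,t\}\}$. Integration by parts yields
\begin{equation}\label{eq:ibp}
\frac{c_0}2\int_{N\cap\{|G|<t\}}w\,dx\le-\int_NwG_t'\,dx=\int_Nw'G_t\,dx\le t\int_N|w'|\,dx.
\end{equation}
Consider the points where $|y|\le r/2$ and $|q_1|,|q_3|<t/(2+\sup_N\kappa)$. At these points $|G|<t$ and $w=H\ge cf_2$. By \eqref{eq:level}, they carry $f_2$-mass at least $p/2-C/K_0$, and we fix $K_0$ so that this is at least $p/4$. The left-hand side of \eqref{eq:ibp} is then bounded below by a positive constant, and \eqref{eq:bv} gives
\[
c\le d+d^{3/2}(1+\mathcal E)^{1/2}.
\]
Letting $d$ decrease to $\mathcal D$ proves the first assertion, and with it the lower bound on the infimum.

For the upper bound we use the control \eqref{eq:opt}. Its mass in $|y|\le r/2$ tends to $1$ by \eqref{eq:tail}. By Theorem \ref{thm:upper} with $s=0$, it has $\mathcal D\le C\theta^{1/3}$ and $\mathcal E\le C/\theta$. It suffices to take $\theta=c\eta^3$.
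\end{proof}

\begin{remark}
Three values of $\delta$ are necessary in Theorem \ref{thm:cost}. Take $\lambda=x_T=5$ and $\delta\in\{-1,1\}$, and set
\[
v(x)=10-x-\frac{15}{x-1},\qquad f(x)=\frac1Z\,\frac{(x-1)^{15}}{x^{21}}\qquad\text{for }x>1,
\]
with $v=f=0$ for $x\le1$. The probability density $f$ has mean $5$, and $\int v^2f\,dx<\infty$. A direct computation gives
\[
(xf)'=-(x-5+v)f,\qquad(x^2f)'=-(5x-25+v)f.
\]
These are the equations \eqref{eq:steady} for $\delta=1$ and $\delta=-1$. Thus, for the Bernoulli law considered in \cite{FMZ}, a feedback of finite energy admits a steady state with no uncertainty at all. This feedback pushes highly connected agents upwards, so it is not of the form \eqref{eq:v}.
\end{remark}

\section*{Conclusion}

We have identified the limits of uncertainty damping for the steady states of the contact model of \cite{FMZ} with mean near the target, under the assumptions \eqref{eq:standing}. For the mean, the rate $\nu^2$ improves to $\nu^6$ with a fixed smooth selective function that is positive at the target. It improves no further in this class when $\delta$ takes at least five values, although tuned selective functions reach any power. For observables of class $C^s$, $0\le s\le2$, and at least three values of $\delta$, the best rate over all normalized selective functions is $\nu^{2(1+s)/3}$. The dead-zone control that attains it is also optimal, up to a constant, in the trade-off between energy and $L^1$ uncertainty. Its price is a wider spread of the agents around the target, of order $\nu^{1/3}$ instead of $\nu^{1/2}$. We have not determined the optimal rate of $\mathcal V_s$ for two-valued laws, nor treated the time-dependent problem with epidemic exchange.

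\begin{thebibliography}{99}

\bibitem{APZ} G.~Albi, L.~Pareschi, and M.~Zanella. Uncertainty quantification in control problems for flocking models. arXiv:1503.00548, 2015.

\bibitem{CR} S.~Chennakesavalu and G.~M.~Rotskoff. Probing the theoretical and computational limits of dissipative design. arXiv:2108.05452, 2021.

\bibitem{DPTZ} G.~Dimarco, B.~Perthame, G.~Toscani, and M.~Zanella. Kinetic models for epidemic dynamics with social heterogeneity. \emph{J. Math. Biol.}, 83, 2021. arXiv:2009.01140.

\bibitem{DTZ} G.~Dimarco, G.~Toscani, and M.~Zanella. Optimal control of epidemic spreading in the presence of social heterogeneity. \emph{Philos. Trans. R. Soc. A}, 380, 2022.

\bibitem{FMZ} J.~Franceschi, A.~Medaglia, and M.~Zanella. On the optimal control of kinetic epidemic models with uncertain social features. arXiv:2210.09201, 2022.

\bibitem{LMXZ} L.~Liu, A.~Medaglia, H.~Xie, and M.~Zanella. Multi-fidelity methods for kinetic models of epidemic dynamics with uncertain contact structure. arXiv:2606.25835, 2026.

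\bibitem{LZ} J.~Loh\'eac and E.~Zuazua. From averaged to simultaneous controllability. \emph{Ann. Fac. Sci. Toulouse Math. (6)}, 25(4):785--828, 2016.

\bibitem{Mtum} A.~Medaglia et al. Uncertainty quantification and control of kinetic models of tumour growth under clinical uncertainties. \emph{Int. J. Non-Linear Mech.}, 141, 2022.

\bibitem{MM} L.~Modica and S.~Mortola. Un esempio di $\Gamma$-convergenza. \emph{Boll. Un. Mat. Ital. B (5)}, 14:285--299, 1977.

\bibitem{TZ} A.~Tosin and M.~Zanella. Uncertainty damping in kinetic traffic models by driver-assist controls. \emph{Math. Control Relat. Fields}, 11, 2021. arXiv:1904.00257.

\bibitem{ZM} M.~Zanella and A.~Medaglia. Control of overpopulated tails in kinetic epidemic models. arXiv:2501.05365, 2025.

\end{thebibliography}

\end{document}
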